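\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Sharp anisotropic reverse isoperimetric inequalities\\ for Euclidean and planar parallel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $A_r=A+rB_2^d$, where $A$ is a bounded Borel set in $\R^d$, $d\geq 2$. Nayar showed that the ratio of the surface area of $A_r$ to its volume is largest for a single ball. We prove that a single ball is extremal for all anisotropic surface areas at once. If surface area is measured by adding a compact convex set $L$, the ratio is at most $dM^*(L)/r$, where $M^*(L)$ is half the mean width of $L$. We find all cases of equality. The bound that follows from Nayar's theorem is larger for every $L$ other than a ball or a point, by a factor that can be of order $\sqrt d$.

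In the plane we prove that $|K|\,|A+K+L|\leq |A+K|\,|K+L|$ for a convex body $K$, a compact convex set $L$ and any bounded Borel set $A$. Thus in the plane a single translate is extremal for every convex body in place of the ball, which is false for $d\geq 3$. We also obtain an anisotropic bound for the Gaussian surface area of $A_r$.
\end{abstract}

\noindent 2020 \emph{Mathematics Subject Classification}: Primary 52A40; Secondary 52A39, 60G15.

\section{Introduction}

We work in $\R^d$ with $d\geq 2$, and the sets we add are always non-empty. Volume is denoted by $|\cdot|$, the Euclidean unit ball by $B_2^d$ and its volume by $\kappa_d$. Given a convex body $K$ (a compact convex set with interior points) and $r>0$, the Minkowski sum $A_{r,K}=A+rK$ is the $(r,K)$-parallel set of $A$. We abbreviate $A_{r,B_2^d}$ to $A_r$. Each compact convex set $L$, possibly of lower dimension, gives rise to an anisotropic upper surface area
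\[
|\partial_L E|_+=\limsup_{\e\to0^+}\frac{|E+\e L|-|E|}{\e},
\]
and $L=B_2^d$ gives the usual one. The support function of $L$ and its average over the sphere are
\[
h_L(x)=\max_{y\in L}\scal{x}{y},\qquad M^*(L)=\frac1{d\kappa_d}\int_{S^{d-1}}h_L(\theta)\,\dd\theta .
\]

Improving an estimate of Jog \cite{J20}, Nayar proved in \cite{N21} that $|\partial_K A_{r,K}|_+\leq\frac dr|A_{r,K}|$. This is the case $L=K$ of the inequality
\begin{equation}\label{eq:general}
\frac{|\partial_L A_{r,K}|_+}{|A_{r,K}|}\leq\frac{|\partial_L (rK)|_+}{|rK|},
\end{equation}
which compares a union of translates of $rK$ with a single translate. His argument rests on scaling, so it needs the surface area to be measured by the same body that defines the parallel set. For $K=B_2^d$ and a general $L$ it gives the ratio $dR(L)/r$, where $R(L)$ is the circumradius of $L$. Our main result is that for $K=B_2^d$ inequality \eqref{eq:general} holds with every $L$.

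\begin{thm}\label{thm:1}
Let $A\subset\R^d$ be a bounded Borel set, let $L$ be compact and convex and let $r>0$. Put $\beta_d=\frac{d\kappa_d}{\pi\kappa_{d-1}}$. Then
\begin{equation}\label{eq:main}
|\partial_L A_r|_+\ \leq\ \beta_d M^*(L)\int_{A_r}\frac{\dd x}{\sqrt{r^2-\dist(x,A)^2}}\ \leq\ \frac{dM^*(L)}{r}\,|A_r| .
\end{equation}
If $L$ is not a point, the two extreme terms are equal if and only if $A$ is a finite set whose points are at mutual distances at least $2r$. Moreover,
\begin{equation}\label{eq:exp}
|A_r+L|\leq e^{dM^*(L)/r}|A_r| .
\end{equation}
\end{thm}

The choice $L=B_2^d$ recovers the Euclidean case of Nayar's theorem. For every $L$ other than a ball or a point we have $M^*(L)<R(L)$, and the gain can be of order $\sqrt d$. For example, the constant $d/r$ drops to at most $\sqrt d/r$ for the segment $L=[-e_1,e_1]$, and to at most $\sqrt{2d\log(2d)}/r$ for the unit ball of $\ell_1^d$. Since \eqref{eq:general} is invariant under invertible linear maps, it holds for every ellipsoid $K$. In particular, the ordinary surface area to volume ratio of a bounded union of translates of an ellipsoid never exceeds that of the ellipsoid.

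For \emph{convex} $A$, inequality \eqref{eq:general} is a form of a question going back to Dembo, Cover and Thomas \cite{DCT91}. Fradelizi, Giannopoulos and Meyer \cite{FGM03} showed that the answer is positive in the plane and negative in general for $d\geq3$. Fradelizi, Madiman and Zvavitch \cite{FMZ22} proved the stronger inequality \eqref{eq:PR} below for three convex sets in the plane. They also proved it in every dimension when $K$ is an ellipsoid and one of the convex sets $A,L$ is a zonoid; see B\"or\"oczky and Hug \cite{BH21} for related inequalities. These results use mixed volumes, which are not available for non-convex $A$. Our second theorem removes the convexity of $A$ from the planar result.

\begin{thm}\label{thm:2}
Let $A\subset\R^2$ be a bounded Borel set, let $K\subset\R^2$ be a convex body and let $L\subset\R^2$ be compact and convex. Then
\begin{equation}\label{eq:PR}
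|K|\,|A+K+L|\leq|A+K|\,|K+L| .
\end{equation}
In particular, in the plane \eqref{eq:general} holds for all $K$ and $L$.
\end{thm}

Thus the perimeter to area ratio of a bounded union of translates of a planar convex body is at most that of the body. The analogous statement for congruent copies is false, as shown by Gyenes \cite{G11} and, for squares, by Kiss and Vidny\'anszky \cite{KV14}, who answered a question of Keleti. Combining the two theorems gives a larger class of bodies.

\begin{cor}\label{cor:3}
Let $K$ be an invertible affine image of a Cartesian product of Euclidean balls, simplices and planar convex bodies. Then \eqref{eq:general} holds for every bounded Borel set $A$, every compact convex set $L$ and every $r>0$.
\end{cor}

Both \cite{J20} and \cite{N21} also deal with the standard Gaussian measure $\gamma_d$. For a measure $\mu$ we put
\[
\mu^+(\partial_L E)=\limsup_{\e\to0^+}\frac{\mu(E+\e L)-\mu(E)}{\e}.
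\]
For $L=B_2^d$, Nayar's estimate is $\gamma_d^+(\partial_LA_r)\leq18d\max(\sqrt d,r^{-1})$. The method of Theorem \ref{thm:1} gives the following.

\begin{thm}\label{thm:4}
For every Borel set $A\subset\R^d$, every compact convex set $L$ containing the origin and every $r>0$,
\[
\gamma_d^+(\partial_LA_r)\leq M^*(L)\Big(\frac dr\,\gamma_d(A_r)+2\sqrt d\Big).
\]
\end{thm}

In a bound valid for all $L$, the order $\sqrt d$ of the last term cannot be lowered. Indeed, the halfspace $\{x_1\leq0\}$ is of the form $A_r$ for each $r$, and for $L=[0,e_1]$ the left hand side equals $M^*(L)\int|x|\,\dd\gamma_d$. We do not claim that this term is optimal for $L=B_2^d$.

We finally point out that for $d\geq3$ some restriction on $K$ in \eqref{eq:general} is necessary, even if one allows a dimension-free factor. The example is in the spirit of \cite{FGM03,FMZ22}. Let $k=\lceil d/2\rceil$, let $L=[-e_d,e_d]$ and let
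\[
K=\{(x,y,z)\in\R^{k-1}\times\R^{d-k}\times\R:\ |x|+|y|\leq1,\ |x|+|z|\leq1\}.
\]
For $A=\{0\}\times RB_2^{d-k}\times\{0\}$ we have $A+K=\{|x|+|y|\leq 1+R,\ |x|+|z|\leq1\}$, and so
\[
\frac{|\partial_L(A+K)|_+}{|A+K|}=\frac{\int_0^1\rho^{k-2}(1+R-\rho)^{d-k}\,\dd\rho}{\int_0^1\rho^{k-2}(1-\rho)(1+R-\rho)^{d-k}\,\dd\rho}.
\]
This equals $d/(d-k+1)$ for $R=0$ and tends to $k$ as $R\to\infty$. Hence \eqref{eq:general} fails by a factor approaching $k(d-k+1)/d>\max(1,d/4)$. We leave open whether \eqref{eq:PR} holds for $K=B_2^d$, $d\geq 3$, and non-convex $A$.

\section{Proofs}

We use the same monotonicity property as \cite{N21}. By \cite[Proposition 2.1]{FM14}, which builds on work of Kneser \cite{K51} and Stach\'o \cite{S76}, every compact set $A$ and every compact convex set $K$ in $\R^d$ (here $d=1$ is allowed) satisfy
\begin{equation}\label{eq:scaling}
|A+sK|\geq(s/r)^d\,|A+rK|,\qquad 0<s\leq r .
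\end{equation}
Let $K$ be a convex body, translated so that $0$ is an interior point. We record two consequences.

First, for bounded $A$ and $0<s<1$ we have $\overline A+sK\subset A+K\subset\overline A+K$. So $A+K$ differs from $\overline A+K$ by a null set, and bounded sets $A$ may be assumed compact. In the same way, the set $\{x:\dist(x,A)=r\}$ is null.

Second, if $A'\subset A+\e K$ and $K'\subset(1+\e)K$, then
\[
|(A'+K')\setminus(A+K)|\leq\big((1+2\e)^d-1\big)|A+K| .
\]
Hence $|A+K|$ and $\gamma_d(A+K)$ depend continuously, in the Hausdorff metric, on the compact set $A$ and the convex body $K$.

\medskip

To prove Theorem \ref{thm:1} we cut a finite union of balls into Voronoi cells and apply the divergence theorem in each cell. The idea of giving the walls between the cells a definite sign is familiar from work on the Kneser--Poulsen problem, see Csik\'os \cite{C98}. The main task here is to find a vector field adapted to $L$.

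Fix $r>0$. We call a continuous map $X:rB_2^d\to\R^d$ \emph{admissible for $L$} if it is of class $C^1$ in the open ball, has integrable divergence, and satisfies
\begin{align}
\scal{X(r\theta)}{\theta}&=h_L(\theta)&&\text{for }\theta\in S^{d-1},\label{eq:bdry}\\
\scal{X(x)-X(y)}{x-y}&\geq0&&\text{whenever }|x|=|y|\leq r.\label{eq:mono}
\end{align}

\begin{lem}\label{lem:flux}
Let $L$ be a compact convex set containing $0$ and let $X$ be admissible for $L$. Let $\mu$ be a measure with a density $\varphi\geq0$ of class $C^1$. For a finite set $A$ and $a\in A$ put $C_a=\{x:|x-a|=\dist(x,A)\leq r\}$. Then
\[
\mu^+(\partial_LA_r)\leq\sum_{a\in A}\int_{C_a}\dv\big(\varphi(x)X(x-a)\big)\,\dd x .
\]
\end{lem}

\begin{proof}
Choose $R>0$ with $L\subset RB_2^d$, and for $\e\geq0$ let
\[
\Sigma_a^\e=\{\theta\in S^{d-1}:\ \dist(a+r\theta,A)\geq r-\e R\}.
\]
A point $x$ of $(A_r+\e L)\setminus A_r$ lies in $a+rB_2^d+\e L$ for some $a\in A$. Write $x=a+\rho\theta$ with $\rho>0$ and $\theta\in S^{d-1}$. Then $r<\rho\leq r+\e h_L(\theta)$, and $\theta\in\Sigma_a^\e$ because $\dist(x,A)>r$. Therefore
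\[
\mu(A_r+\e L)-\mu(A_r)\leq\sum_{a\in A}\int_{\Sigma_a^\e}\int_r^{r+\e h_L(\theta)}\varphi(a+\rho\theta)\rho^{d-1}\,\dd\rho\,\dd\theta .
\]
The sets $\Sigma_a^\e$ decrease to $\Sigma_a^0$ as $\e\to0^+$, so
\begin{equation}\label{eq:first}
\mu^+(\partial_LA_r)\leq\sum_{a\in A}r^{d-1}\int_{\Sigma_a^0}\varphi(a+r\theta)h_L(\theta)\,\dd\theta .
\end{equation}

Each $C_a$ is a convex body with $a$ in its interior. The divergence theorem holds for the field $\varphi(x)X(x-a)$ on $C_a$: apply it on $a+\lambda(C_a-a)$ and let $\lambda\to1^-$. Up to sets of zero $(d-1)$-dimensional measure, $\partial C_a$ is the disjoint union of the spherical part $a+r\Sigma_a^0$ and the walls $C_a\cap C_b$, $b\neq a$. By \eqref{eq:bdry}, the total flux through the spherical parts is the right hand side of \eqref{eq:first}.

On the wall $C_a\cap C_b$ the outer normal of $C_a$ is $(b-a)/|b-a|$. The two fluxes through this wall therefore add up to the integral of
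\[
\frac{\varphi(x)}{|b-a|}\,\scal{X(x-a)-X(x-b)}{b-a}.
\]
On the wall $|x-a|=|x-b|$, and $(x-a)-(x-b)=b-a$, so this is non-negative by \eqref{eq:mono}. Summing over all cells gives the lemma.
\end{proof}

Our field is the Poisson extension of $\nabla h_L$ to the upper halfspace of $\R^{d+1}$, restricted to the hemisphere lying above $rB_2^d$.

\begin{lem}\label{lem:field}
For every strictly convex body $L$ there is a field $X$, admissible for $L$ and with values in $L$, such that
\[
\dv X(x)=\frac{\beta_dM^*(L)}{\sqrt{r^2-|x|^2}},\qquad |x|<r .
\]
\end{lem}

\begin{proof}
The function $h=h_L$ is convex and of class $C^1$ away from the origin, where it satisfies $\nabla h(y)\in L$ and $\scal{\nabla h(y)}{y}=h(y)$. Put $p=\frac{d+1}2$ and $c=\Gamma(p)\pi^{-p}=(\pi\kappa_{d-1})^{-1}$, so that $c(1+|z|^2)^{-p}$ is a probability density on $\R^d$. With $t=t(x)=\sqrt{r^2-|x|^2}$ define
\[
X(x)=c\int_{\R^d}\frac{\nabla h(x+tz)}{(1+|z|^2)^{p}}\,\dd z,\qquad |x|\leq r .
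\]
This field takes values in $L$ and is continuous by dominated convergence. We have $X(r\theta)=\nabla h(\theta)$, which gives \eqref{eq:bdry}. If $|x|=|y|$, then $t(x)=t(y)=t$, and convexity of $h$ gives
\[
\scal{\nabla h(x+tz)-\nabla h(y+tz)}{x-y}\geq0
\]
for almost every $z$. Integrating, we get \eqref{eq:mono}.

Now let $|x|<r$. The substitution $y=x+tz$ gives
\[
X(x)=c\int_{\R^d}tD^{-p}\,\nabla h(y)\,\dd y,\qquad D=t^2+|y-x|^2=r^2-2\scal xy+|y|^2 .
\]
The gradient of the kernel is
\[
\nabla_x(tD^{-p})=-t^{-1}D^{-p}x+(d+1)tD^{-p-1}y .
\]
It is $O((1+|y|)^{-d-1})$, locally uniformly for $x$ in the open ball. Thus $X$ is of class $C^1$ there, and
\begin{equation}\label{eq:div}
t\,\dv X(x)=c\int_{\R^d}\Big(-\scal{\nabla h(y)}{x}D^{-p}+(d+1)t^2h(y)D^{-p-1}\Big)\dd y .
\end{equation}
The integrand is a divergence in the variable $y$. Indeed, the locally Lipschitz field $G(y)=h(y)D^{-p}(y-x)$ satisfies, for $y\neq0$,
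\begin{align*}
\dv G(y)&=\big(h(y)-\scal{\nabla h(y)}x\big)D^{-p}+d\,h(y)D^{-p}-(d+1)h(y)|y-x|^2D^{-p-1}\\
&=-\scal{\nabla h(y)}{x}D^{-p}+(d+1)t^2h(y)D^{-p-1}.
\end{align*}
As $R\to\infty$, we have $R^{d-1}\scal{G(R\theta)}{\theta}\to h(\theta)$ uniformly on $S^{d-1}$. Hence the right hand side of \eqref{eq:div} equals
\[
c\int_{S^{d-1}}h(\theta)\,\dd\theta=\beta_dM^*(L).
\]
This is the required formula, and it shows that $\dv X$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
We may assume that $A$ is compact and, after a translation, that $0\in L$. Let $J(A)$ denote the integral in \eqref{eq:main}. For $0\leq\delta<r$ we have $(r^2-\delta^2)^{-1/2}=r^{-1}+\int_0^\delta s(r^2-s^2)^{-3/2}\,\dd s$, so
\begin{equation}\label{eq:J}
J(A)=\frac{|A_r|}r+\int_0^r\big(|A_r|-|A_s|\big)\frac{s\,\dd s}{(r^2-s^2)^{3/2}} .
\end{equation}
By \eqref{eq:scaling}, $0\leq|A_r|-|A_s|\leq(1-(s/r)^d)|A_r|$. Thus $J(A)$ is finite and, by dominated convergence, continuous in the Hausdorff metric.

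The integral of $(r^2-|x|^2)^{-1/2}$ along any chord of $rB_2^d$ equals $\pi$. Hence $J(\{0\})=\pi\kappa_{d-1}r^{d-1}$, that is, $\beta_dJ(\{0\})=\frac dr|rB_2^d|$. Multiply \eqref{eq:J} for the set $\{0\}$ by $|A_r|/|rB_2^d|$ and subtract \eqref{eq:J} for $A$. This gives
\begin{equation}\label{eq:deficit}
\frac dr|A_r|-\beta_dJ(A)=\beta_d\int_0^r\Big(|A_s|-\frac{s^d}{r^d}|A_r|\Big)\frac{s\,\dd s}{(r^2-s^2)^{3/2}}\geq0,
\end{equation}
which is the second inequality in \eqref{eq:main}.

If $A$ is finite and $L$ is a strictly convex body, the first inequality in \eqref{eq:main} follows from Lemmas \ref{lem:flux} and \ref{lem:field} with $\varphi=1$. Approximating $L$ from outside by strictly convex bodies, we obtain it for finite $A$ and every $L$.

To pass to compact sets we first integrate this inequality. Let $A$ and $F\subset L$ be finite, and consider the continuous function $f(\tau)=|(A+\tau F)_r|$, $\tau\geq0$. The set $A+\tau F$ is finite and $(\tau+\e)F\subset\tau F+\e L$. So the upper right derivative of $f$ at every $\tau$ is at most $\beta_dM^*(L)J(A+\tau F)$, which is continuous in $\tau$. Hence
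\[
f(t)-f(0)\leq\beta_dM^*(L)\int_0^tJ(A+\tau F)\,\dd\tau .
\]
Let $F$ tend to $L$ and let the finite set $A$ tend to a given compact set. By continuity of volume and of $J$, and by bounded convergence, every compact $A$ satisfies
\begin{equation}\label{eq:integrated}
|A_r+tL|-|A_r|\leq\beta_dM^*(L)\int_0^tJ(A+\tau L)\,\dd\tau,\qquad t>0 .
\end{equation}
Dividing by $t$ and letting $t\to0^+$ completes the proof of \eqref{eq:main}. By \eqref{eq:deficit}, the right hand side of \eqref{eq:integrated} is at most $\frac drM^*(L)\int_0^t|A_r+\tau L|\,\dd\tau$. Gronwall's lemma now gives \eqref{eq:exp}.

Suppose that $L$ is not a point, so that $M^*(L)>0$, and that the extreme terms in \eqref{eq:main} are equal. The integrand in \eqref{eq:deficit} is continuous and non-negative, so $|A_s|=(s/r)^d|A_r|$ for all $0<s<r$. If $A$ contains $N$ distinct points, taking $s$ small shows that $N|rB_2^d|\leq|A_r|$. Therefore $A$ is finite. Taking for $N$ its cardinality, we see that the balls $a+rB_2^d$, $a\in A$, have disjoint interiors.

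Conversely, let $A$ consist of $N$ points at mutual distances at least $2r$. Any two of the sets $a+rB_2^d+\e L$ intersect in volume $O(\e^{(d+1)/2})$, which is $o(\e)$ because $d\geq2$. Hence
\[
|A_r+\e L|=N|rB_2^d+\e L|+o(\e)=|A_r|+\e Nr^{d-1}\int_{S^{d-1}}h_L(\theta)\,\dd\theta+o(\e),
\]
and equality holds throughout \eqref{eq:main}.
\end{proof}

In the plane we use second derivatives instead. Estimate \eqref{eq:second} below is an anisotropic, polygonal form of Fiala's bound for the second derivative of the parallel area, which is also used in \cite{FM14}. We apply it along the inner and outer parallel bodies of $K$ relative to $L$.

\begin{proof}[Proof of Theorem \ref{thm:2}]
By continuity we may assume that $A$ is finite, that $K$ and $L$ are polygons, that $0$ is an interior point of $L$, and that $K+L$ has no two parallel sides. Let $U$ be the set of outer unit normals to the sides of $K+L$. For $t\in\R$ put
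\[
K_t=\{x:\ \scal xu\leq h_K(u)+th_L(u)\text{ for all }u\in U\},\qquad v(t)=|K_t|,\qquad f(t)=|A+K_t| .
\]
Then $K_t=K+tL$ for $t\geq0$. There is $t_0<0$ such that $v>0$ on $(t_0,\infty)$ and $v(t)\to0$ as $t\to t_0^+$. We shall prove that $f/v$ is non-increasing on $(t_0,\infty)$. Comparing $t=0$ with $t=1$ then gives \eqref{eq:PR}.

\emph{Step 1. The first derivative.} For $a\in A$ and $u\in U$ consider the moving line
\[
\Lambda_{a,u}(t)=\{x:\ \scal{x-a}u=h_K(u)+th_L(u)\}.
\]
After a small perturbation of $A$, for $t=1$ these lines are distinct and no three of them are concurrent. Indeed, three side lines of one convex polygon are never concurrent, and in any other triple some point $a$ occurs only once and can be moved. Two parallel lines have the same $u$, so they stay at a constant non-zero signed distance. For three lines of different directions, concurrency is an affine equation in $t$ which fails at $t=1$. Hence for all but finitely many $t>t_0$ no three lines are concurrent. We call such $t$ regular.

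For regular $t$, a boundary point of $A+K_t$ belongs either to exactly one translate $a+K_t$, or to exactly two translates whose sides cross there. So the boundary is a disjoint union of simple closed polygons. Its convex vertices are vertices of translates, and its reflex vertices are crossings. This structure does not change near a regular $t$, and
\begin{equation}\label{eq:fprime}
f'(t)=\sum_{a\in A,\,u\in U}h_L(u)\,\ell_{a,u}(t),
\end{equation}
where $\ell_{a,u}(t)$ is the length of the part of $\Lambda_{a,u}(t)$ that lies in $a+K_t$ and in no other translate. That part is bounded, and it is a fixed Boolean combination of half-lines whose endpoints move affinely in $t$. So $\ell_{a,u}$ is continuous and piecewise affine. It follows that $f$ is $C^1$ and piecewise quadratic on $(t_0,\infty)$, and that $f'$ is non-negative and bounded near $t_0$. The same is true of $v$, which corresponds to a one-point set $A$.

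\emph{Step 2. The second derivative.} Fix a regular $t$. Write $u(\theta)=(\cos\theta,\sin\theta)$ and $g(\theta)=h_L(u(\theta))$, and traverse the boundary of $A+K_t$ with the set on the left. Consider a vertex at which the outer normal turns from $u(\theta)$ to $u(\eta)$, where $0<|\eta-\theta|<\pi$. Its velocity $w$ is determined by $\scal w{u(\theta)}=g(\theta)$ and $\scal w{u(\eta)}=g(\eta)$. So its motion lengthens the incoming and the outgoing side at the respective rates
\begin{equation}\label{eq:rates}
\frac{g(\eta)-g(\theta)\cos(\eta-\theta)}{\sin(\eta-\theta)},\qquad\frac{g(\theta)-g(\eta)\cos(\eta-\theta)}{\sin(\eta-\theta)} .
\end{equation}
By \eqref{eq:fprime}, $f''(t)$ is the sum over all vertices of
\[
q(\theta,\eta)=\frac{2g(\theta)g(\eta)-(g(\theta)^2+g(\eta)^2)\cos(\eta-\theta)}{\sin(\eta-\theta)}=-q(\eta,\theta).
\]
Let $\theta<\xi<\eta<\theta+\pi$, and put $\alpha=\xi-\theta$ and $\alpha'=\eta-\xi$. Comparing coefficients shows that
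\begin{equation}\label{eq:super}
q(\theta,\eta)-q(\theta,\xi)-q(\xi,\eta)=\frac{\big(g(\theta)\sin\alpha'+g(\eta)\sin\alpha-g(\xi)\sin(\alpha+\alpha')\big)^2}{\sin\alpha\,\sin\alpha'\,\sin(\alpha+\alpha')}\geq0 .
\end{equation}

Let $K_t$ have $m$ sides, and list the angles of their outer normals as an increasing sequence $(\theta_j)_{j\in\mathbb Z}$ with $\theta_{j+m}=\theta_j+2\pi$. Choose numbers $Q_j$ with $Q_{j+1}-Q_j=q(\theta_j,\theta_{j+1})$. The above formula for the second derivative, applied to $K_t$ itself, gives $Q_{j+m}-Q_j=v''(t)$.

We claim that $v''(t)\geq0$. Fix $j$, choose $z\in L$ with $\scal z{u(\theta_j)}=g(\theta_j)$, and put $\sigma=\scal z{u(\theta_j+\pi/2)}$. Since $g(\theta_{j\pm1})\geq\scal z{u(\theta_{j\pm1})}$, the rates \eqref{eq:rates} at the two ends of the $j$-th side of $K_t$ are at least $\sigma$ and $-\sigma$. So the length of each side has non-negative derivative, and the claim follows from \eqref{eq:fprime} for $v$.

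Now follow one boundary polygon of $A+K_t$ and keep track of the angle of its normal. At a convex vertex the angle passes from some $\theta_j$ to $\theta_{j+1}$, and the contribution to $f''(t)$ is $Q_{j+1}-Q_j$. At a reflex vertex it passes from some $\theta_j$ to some $\theta_k\in(\theta_j-\pi,\theta_j)$. By \eqref{eq:super}, the contribution is then $-q(\theta_k,\theta_j)\leq Q_k-Q_j$. The total change of the angle is $2\pi$ along the outer boundary of a component and $-2\pi$ along every other boundary polygon. These polygons therefore contribute at most $v''(t)$ and $-v''(t)$, respectively. Each component contains a translate of $K_t$, so the number $n(t)$ of components is at most $f(t)/v(t)$. Since $v''(t)\geq0$, we obtain
\begin{equation}\label{eq:second}
f''(t)\leq n(t)\,v''(t)\leq\frac{f(t)}{v(t)}\,v''(t).
\end{equation}

\emph{Step 3. Comparison.} The function $W=f'v-fv'$ is continuous on $(t_0,\infty)$. By \eqref{eq:second}, $W'=f''v-fv''\leq0$ outside a finite set. Moreover, $W\leq f'v$, and $f'v\to0$ as $t\to t_0^+$. Hence $W\leq0$, so $f/v$ is non-increasing and \eqref{eq:PR} is proved. Applying \eqref{eq:PR} to $rK$ and $\e L$ and letting $\e\to0^+$ gives \eqref{eq:general}.
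\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:3}]
For a convex body $K\subset\R^n$, $n\geq1$, with surface area measure $S_K$, put
\[
\lambda(K,L)=\frac{|\partial_LK|_+}{|K|}=\frac1{|K|}\int_{S^{n-1}}h_L\,\dd S_K .
\]
Call $K$ good if $|A+K+L|\leq e^{\lambda(K,L)}|A+K|$ for all compact $A$ and all compact convex $L$. This property is preserved by invertible affine maps. Applied to $rK$ and $\e L$ with $\e\to0^+$, it yields \eqref{eq:general}.

Balls of dimension at least two are good by \eqref{eq:exp}. If $K$ is planar, $N$ applications of \eqref{eq:PR} give $|A+K+L|\leq(|K+L/N|/|K|)^N|A+K|$. Letting $N\to\infty$ shows that $K$ is good.

Let $K$ be a simplex; this includes segments. The supporting halfspaces of $L$ whose normals are the facet normals of $K$ intersect in a set $z+sK\supset L$, where $s\geq0$. We have $\lambda(K,L)=\lambda(K,z+sK)=ns$. By \eqref{eq:scaling}, $|A+K+L|\leq(1+s)^n|A+K|$, so $K$ is good.

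Finally, let $K=K_1\times K_2$ with good factors, and let $L_1,L_2$ be the projections of $L$ onto the two coordinate subspaces. Then $L\subset L_1+L_2$. Since $\partial K=(\partial K_1\times K_2)\cup(K_1\times\partial K_2)$, we have $\lambda(K,L)=\lambda(K_1,L_1)+\lambda(K_2,L_2)$. For any compact $E$, each non-empty section of $E+K$ parallel to the $i$-th subspace has the form $E'+K_i$ with $E'$ compact. By Fubini's theorem,
\[
|E+K+L_i|\leq e^{\lambda(K_i,L_i)}|E+K| .
\]
Using this with $i=1$, $E=A+L_2$, and then with $i=2$, $E=A$, shows that $K$ is good.
\end{proof}

For the Gaussian estimate we add a radial term to the field, which makes its divergence constant.

\begin{proof}[Proof of Theorem \ref{thm:4}]
First let $A$ be finite and let $L$ be a strictly convex body. Define
\[
\psi(\rho)=\frac1r-\beta_d\int_0^1\frac{\tau^{d-1}\,\dd\tau}{\sqrt{r^2-\tau^2\rho^2}},\qquad0\leq\rho\leq r .
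\]
This function is continuous and decreasing. The identity $\beta_dJ(\{0\})=\frac dr|rB_2^d|$ says that $\psi(r)=0$, so $0\leq\psi\leq1/r$. With $\rho=|x|$, the divergence of $\psi(|x|)x$ equals
\[
\rho^{1-d}(\rho^d\psi(\rho))'=\frac dr-\frac{\beta_d}{\sqrt{r^2-\rho^2}} .
\]
Let $X$ be the field from Lemma \ref{lem:field} and put $Y(x)=X(x)+M^*(L)\psi(|x|)x$. Then $Y$ is admissible for $L$, takes values in $L+M^*(L)B_2^d$, and has constant divergence $dM^*(L)/r$. For the Gaussian density $\varphi$ we therefore have
\[
\dv\big(\varphi(x)Y(x-a)\big)\leq\Big(\frac{dM^*(L)}r+h_L(-x)+M^*(L)|x|\Big)\varphi(x).
\]
The last two terms in the bracket are non-negative. Each has Gaussian integral over $\R^d$ equal to $M^*(L)\int|x|\,\dd\gamma_d\leq M^*(L)\sqrt d$. So Lemma \ref{lem:flux} proves the theorem in this case. Approximating $L$ from outside, we obtain it for finite $A$ and every $L$ containing $0$.

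As in the proof of \eqref{eq:integrated}, we apply this bound to $A+\tau F$ with $F\subset L$ finite, and integrate over $0\leq\tau\leq t$. Since $\tau F\subset tL$, letting $F$ tend to $L$ gives
\[
\gamma_d(A_r+tL)-\gamma_d(A_r)\leq tM^*(L)\Big(\frac dr\,\gamma_d(A_r+tL)+2\sqrt d\Big).
\]
This extends to bounded $A$ by continuity. It then extends to all Borel $A$ by monotone convergence along the sets $A\cap NB_2^d$, $N\to\infty$. In particular, $\gamma_d(A_r+tL)\to\gamma_d(A_r)$ as $t\to0^+$. It remains to divide by $t$ and let $t\to0^+$.
\end{proof}

\end{document}
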